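\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\Vl}{V_{\mathrm{lin}}}
\newcommand{\ul}{u^{\mathrm{lin}}}
\newcommand{\uo}{u^{\mathrm{opp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal trading without round trips:\\
a constant-factor approach for Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
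\maketitle

\begin{abstract}
We study the execution of a buy order under a Gaussian price signal and
quadratic costs, when the algorithm is not allowed to sell. We construct a
strategy whose expected saving over the best static schedule is at least a
fixed fraction of the optimal saving. The fraction we obtain is very small, but
it does not depend on the number of buckets, the number of factors, the
covariance of the signal or the size of market impact. Two assumptions are
made: trading buckets are substitutes for one another, and the unconstrained
static optimum contains no round trip. When expected prices and spreads are
flat, both hold in the Almgren--Chriss model and, with constant urgency, under
every completely monotone propagator. The strategy is computed from
polynomially many convex programs, without dynamic programming or nested
simulation. We also prove that the information relaxation bound with linear
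penalties is within the same constant factor of the optimal saving. Neither
assumption can be dropped from this second result. Certainty equivalent Model
Predictive Control (MPC) admits no constant-factor guarantee.
\end{abstract}

\section{Introduction}

The execution models of \cite{BL} and \cite{AC} balance market impact against
the cost of waiting. When the price has a predictable component, a good
algorithm should also buy faster when the stock is cheap. With quadratic costs
and unconstrained trading rates this problem has explicit solutions, for general
signals and propagators (see e.g.\ \cite{LN} and \cite{AN}). These solutions may
sell in the middle of a buy order, which a broker is rarely allowed to do.

\cite{CPR} treat this difficulty for a mean-reverting price. They solve the
unconstrained problem as a Linear Quadratic Regulator (LQR), and enforce
positivity by Model Predictive Control (MPC): in each bucket, future noise is
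set to zero and a quadratic program is solved. This avoids the curse of
dimensionality, and it is exact when there are no constraints. With constraints
it is a heuristic. Their work thus raises a basic question. Is there a strategy,
computed by convex programming alone, that never sells and provably captures a
fixed share of what the signal is worth?

To our knowledge, no such guarantee is available in the presence of market
impact. \cite{MS} optimize over trading rules that are linear in the factors,
with positivity imposed as a chance constraint. Such heuristics are usually
assessed through the information relaxation bounds of \cite{Rogers} and
\cite{BSS}; see \cite{HW} for execution problems and \cite{DFM} for the
optimization of the penalty. The gap between the two is measured numerically,
one instance at a time. \cite{ADP} characterize the constrained optimum by
Lagrange multipliers and give a convergent iteration, whose conditional
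expectations are estimated by regression. Without impact the problem reduces to
optimal stopping, for which \cite{CG} give approximation schemes based on nested
simulation. Finally, prophet inequalities give constant-factor guarantees for
independent non-negative rewards and for some structured correlations
(\cite{ISW}), but fail under general dependence (\cite{HK}).

Our first goal is to answer the above question for every Gaussian signal. We
measure a strategy by its \emph{saving} over the best static schedule, so that
unavoidable costs do not inflate the ratio. We assume that buckets are
substitutes and that the unconstrained static optimum does not sell. Under these
assumptions we construct a strategy which saves at least $1/C$ times the optimal
saving, where $C$ is an absolute constant. Our second goal is to bound the gap
of the information relaxation a priori. We show that penalties which are merely
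\emph{linear} in the future noise give an upper bound within the same factor
$C$. The value of $C$ that comes out of the proof is very large. The content of
the result is that nothing deteriorates with the horizon, the dimension, or the
ratio between signal and impact.

The construction rests on reading the cost matrix as an electrical network whose
nodes are the buckets. A change of schedule is then a flow, and its cost is the
energy of that flow. A first layer follows a linear rule, and cancels the paths
of the flow that start or end in nearly empty buckets. A second layer waits for
unusually favorable prices, and then routes shares forward from later buckets.
Gaussian smoothing shows that the two layers together miss no more than a
constant factor.

Several ingredients are borrowed. The linear program of the first layer is a
version of that of \cite{MS}, and freezing the coordinates of a martingale comes
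from \cite{LM}. Greedy allocation under quadratic congestion goes back to
\cite{AAG}. The argument that a reserve is either sold at its posted price or
remains available is due to \cite{SC} and \cite{FGL}. Our calibration uses the
regularized leader method of online learning (\cite{SS}).

The paper is organized as follows. Section \ref{secModel} introduces the model.
Section \ref{secMain} states the main result (Theorem \ref{thmMain}) and its
limits (Proposition \ref{propLimits}). Sections \ref{secLin} and \ref{secOpp}
describe the two layers, and Section \ref{secCal} calibrates the second one.
Section \ref{secConc} concludes. All proofs are in the appendix.

\section{Model}\label{secModel}

\subsection*{Price slippage dynamics}

There are $n\ge2$ buckets $t=1,\dots,n$. Let $\xi=(\xi_1,\dots,\xi_d)$ be a
standard Gaussian vector and let $0\le d_1\le\dots\le d_n=d$. The information
available in bucket $t$ is $\cF_t=\sigma(\xi_j,\ j\le d_t)$. The unaffected
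price slippage, half-spread included, is $\bar p_t-\alpha_t$, where $\bar p$ is
deterministic and
\[
\alpha=\sum_{j=1}^d a^j\xi_j,\qquad a^j\in\R^n,\qquad a^j_t=0\ \text{ if } j>d_t .
\]
We call $\alpha$ the \emph{signal}. It is large when the stock is cheap. No
Markov or stationarity property is required, so that mean-reverting,
multi-factor and fractional models are all covered.

\subsection*{Quadratic costs}

Let $u_t$ be the proportion of the order bought in bucket $t$, and
$q_t=\sum_{s\ge t}u_s$. A strategy is \emph{admissible} if it takes values in
\[
\Delta=\Big\{u\in\R^n:\ u\ge0,\ \sum_tu_t=1\Big\}
\]
and if each $u_t$ depends only on $\cF_t$ and on an auxiliary random variable
$\omega$ independent of $\xi$. Thus the order is always completed, and no share
is ever sold. The expected cost is
$\E[\ip{\bar p-\alpha}{u}+\frac12u^TAu]$. The symmetric matrix $A$ collects
impact and urgency terms, and is positive definite on
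$\cZ=\{w:\sum_tw_t=0\}$. We write $\|w\|^2=w^TAw$ for $w\in\cZ$. The Euclidean
norm is $|\cdot|$, and the $L^2$ norm of a random variable is $\|\cdot\|_2$.

Let $c$ minimize $\ip{\bar p}{u}+\frac12u^TAu$ under the sole constraint
$\sum_tu_t=1$. Let $L$ be the symmetric matrix defined by
\begin{equation}\label{eqL}
\cE(y):=y^TLy=\max_{w\in\cZ}\big\{2\ip yw-\|w\|^2\big\}.
\end{equation}
A deterministic discount $y$ changes the schedule $c$ into $c+Ly$. We make two
assumptions.
\begin{itemize}
\item[(H1)] \emph{Buckets are substitutes}: $L_{st}\le0$ for $s\ne t$.
\item[(H2)] \emph{The static schedule has no round trip}: $c\ge0$.
\end{itemize}
Assumption (H1) says that making one bucket cheaper never increases the quantity
bought in another. It is the gross substitutes condition for quadratic functions
(see \cite{MSh}). Assumption (H2) is the positivity property studied by
\cite{ASS}. Both can be checked by solving a linear system.

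\begin{proposition}\label{propModels}
Let $\eta_t>0$. In each of the following cases (H1) holds, and (H2) holds if
$\bar p$ is constant.
\begin{itemize}
\item[(a)] $\frac12u^TAu=\sum_t(\eta_tu_t^2+\beta_tq_t^2)$, with $\beta_t\ge0$.
\item[(b)] $\frac12u^TAu=\sum_t(\eta_tu_t^2+\beta q_t^2)
+\frac12\sum_{s,t}\Gamma(|s-t|)u_su_t$, with $\beta\ge0$ and
$\Gamma(k)=\int_{[0,1]}r^k\nu(dr)$ for a finite positive measure $\nu$.
\end{itemize}
\end{proposition}

Case (b) covers exponential and power-law propagators. The costs of \cite{CPR},
with hard completion, fall under (a) when their permanent impact parameter $\mu$
vanishes. When $\mu$, the mean-reversion speed and the urgency are constant,
their model has the additional term $\mu\sum_{s<t}r^{t-s-1}u_su_t$ in our units,
with $r=1-\kappa\delta t$. It falls under (b) if $0<r\le1$ and
$\eta_t>\mu/(2r)$.

From now on (H1) and (H2) are in force, unless we say otherwise. By the first
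order condition for $c$, the expected saving of an admissible strategy over $c$
is
\[
G(u)=\E\Big[\ip\alpha u-\tfrac12\|u-c\|^2\Big].
\]
The \emph{value of the signal} is $V=\sup G(u)$, over all admissible $u$.

\subsection*{The impact network}

Join two buckets $s,t$ by an edge $e$ of conductance $k_e=-L_{st}$ whenever this
number is positive. The kernel of $L$ consists of the constants, so this graph is
connected and
\[
\cE(y)=\sum_{e=\{s,t\}}k_e(y_s-y_t)^2 .
\]
For a simple path $\gamma$ from $t$ to $s$, let
$\partial\gamma=\mathbf 1_s-\mathbf 1_t\in\cZ$. This vector moves one unit from
bucket $t$ to bucket $s$. The intermediate nodes are only an accounting device,
and may lie in the past. Given weights $x_\gamma\ge0$, the \emph{load} of an
edge is $x(e)=\sum_{\gamma\ni e}x_\gamma$. We use Thomson's principle in the
following form.

\begin{lemma}\label{lemFlow}
If $w=\sum_\gamma x_\gamma\partial\gamma$ with $x_\gamma\ge0$, then
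$\|w\|^2\le\sum_ex(e)^2/k_e$. Every $w\in\cZ$ has such a decomposition, with at
most $n^2$ paths, for which equality holds and the paths having $t$ as an
endpoint have total weight $|w_t|$ for each $t$. We call it a canonical
decomposition.
\end{lemma}

\section{A constant-factor guarantee}\label{secMain}

For $x\in\R^n$ let
\[
\Lambda(x)=\max_{b\in\Delta}\Big\{\ip xb-\tfrac12\|b-c\|^2\Big\}.
\]
This is the deterministic quadratic program that MPC solves in the first bucket,
with $x$ the forecast of $\alpha$. A \emph{linear penalty} is a random vector
$M$ such that each $M_t$ is a linear combination of the $\xi_j$ with $j>d_t$.
The information relaxation bound with linear penalties is
\[
\overline V=\inf_M\ \E\,\Lambda(\alpha-M).
\]
It is the value of a convex minimization in at most $nd$ variables.

Sections \ref{secLin} to \ref{secCal} construct two admissible strategies $\ul$
and $\uo$. Our strategy is the convex combination
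\begin{equation}\label{eqMix}
\hat u=c+\frac1{16}(\ul-c)+\frac1{1024}(\uo-c).
\end{equation}

\begin{theorem}[Constant-factor guarantee]\label{thmMain}
There is an absolute constant $C$ such that, for all $n$ and $d$, every Gaussian
signal $\alpha$, and all $(A,\bar p)$ satisfying (H1) and (H2), the strategy
$\hat u$ is admissible and
\[
G(\hat u)\le V\le\overline V\le C\,G(\hat u).
\]
\end{theorem}

Some remarks are in order.
\begin{itemize}
\item Before the order starts, the construction solves one second-order cone
program with $O(nd)$ variables and its dual, and simulates
$\lceil16n\log n\rceil$ price paths. Each simulated path requires $n+1$ convex
quadratic programs with $O(n^2)$ variables. During the order, one such program
is solved per bucket. We regard these programs as solved exactly. The
expectation in $G(\hat u)$ includes the simulated paths.
\item The proof gives $C\le10^{17}$. We have not tried to optimize this number,
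and it has no practical meaning. On a given instance, the ratio
$G(u)/\overline V$ can be estimated by simulation.
\item The weights in (\ref{eqMix}) are chosen for the proof. One may instead
maximize the concave function $G$ over convex combinations of $c$, $\ul$, $\uo$
and the MPC strategy. The maximizer keeps the guarantee and is at least as good
as MPC.
\item Assumption (H1) is only needed up to a constant. Suppose that $A'$
satisfies (H1) and that $w^TA'w\le w^TAw\le D\,w^TA'w$ on $\cZ$. The
construction depends only on $(A,c,\alpha)$. Run it with $(A',c,\alpha)$ and use
$c+(\hat u-c)/D$. This saves at least $1/D$ times what $\hat u$ saves under $A'$,
while $\overline V$ is no larger under $A$ than under $A'$. The theorem then
holds with the constant $CD$.
\end{itemize}

The next proposition shows that the usual methods have no such guarantee, and
that both assumptions are needed for the comparison between $V$ and
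$\overline V$. It involves the value $\Vl$ of the best chance-constrained linear
rule, defined in (\ref{eqSOCP}) below.

\begin{proposition}\label{propLimits}
\begin{itemize}
\item[(i)] For every $n\ge3$ there is an instance of case (a), with $\bar p=0$,
in which $V>0$ and certainty equivalent MPC saves at most $2^{3-n}V$.
\item[(ii)] There are instances of case (a), with $\bar p=0$, in which
$\Vl\le1$ and $V$ is at least of order $\sqrt{\log n}$.
\item[(iii)] Under (H2) alone, $\overline V/V$ is unbounded.
\item[(iv)] Under (H1) alone, with savings measured from the best deterministic
admissible schedule, one can have $V=0<\overline V$.
\end{itemize}
\end{proposition}

\section{Constrained trading via linear rules}\label{secLin}

Consider the rule $b+\sum_jw^j\xi_j$, and ask that the standard deviation of each
trade be at most its mean. With
$\cZ_j=\{w\in\cZ:\ w_t=0\text{ whenever }d_t<j\}$, the best such rule solves
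\begin{equation}\label{eqSOCP}
\begin{split}
\Vl=\max\ &\sum_j\Big(\ip{a^j}{w^j}-\tfrac12\|w^j\|^2\Big)-\tfrac12\|b-c\|^2\\
&\text{over } b\in\Delta,\ w^j\in\cZ_j,\ \text{ with }
\Big(\sum_j(w^j_t)^2\Big)^{1/2}\le b_t\ \text{ for all }t .
\end{split}
\end{equation}
This rule is not admissible, since Gaussian trades can be negative. We repair it
by deleting whole paths. By Lemma \ref{lemFlow}, this preserves completion and
cannot increase the cost.

\begin{algo}[The strategy $\ul$]\label{algoLin}
Take a solution $(b^0,(w^j))$ of (\ref{eqSOCP}) and canonical decompositions
$w^j=\sum_\gamma x^j_\gamma\partial\gamma$. Set $W^0=0$. For $j=1,\dots,d$, when
$\xi_j$ is observed:
\begin{enumerate}
\item Call bucket $t$ \emph{open} if $W^{j-1}_t\ge-2b^0_t$.
\item Let $D^j$ be the sum of the $x^j_\gamma\partial\gamma$ over the paths
whose two endpoints are open and which satisfy $\ip{a^j}{\partial\gamma}>0$.
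\item Set $W^j=W^{j-1}+\sgn(\xi_j)D^j$.
\end{enumerate}
In bucket $t$, trade $\ul_t=b^0_t+\frac13W^{d_t}_t$.
\end{algo}

\begin{theorem}[Linear layer]\label{thmLin}
Let $S=\sum_j\ip{a^j}{w^j}$. Then $\ul$ is admissible, $S\ge\Vl\ge0$, and
\[
\E\ip\alpha\ul\ge S/8,\qquad \E\|\ul-c\|^2\le S .
\]
\end{theorem}

The dual of (\ref{eqSOCP}) identifies the part of the signal that the linear
rule leaves unused.

\begin{proposition}\label{propDual}
There are random vectors $y$ and $z$, linear in $\xi$, and a deterministic vector
$\sigma$, such that $\alpha_t=\E[y_t|\cF_t]+z_t$ and $\|z_t\|_2\le\sigma_t$ for
all $t$, and
\begin{equation}\label{eqDual}
\Vl=\tfrac12\E\,\cE(y)+\ip c\sigma+\tfrac12\cE(\sigma).
\end{equation}
\end{proposition}

We fix such a triple and call the adapted process $z$ the \emph{residual signal}.
Note that $\alpha-y-z$ is a linear penalty. If $\Vl=0$ we set $\uo=c$. In the
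next two sections we assume that $\Vl>0$.

\section{Opportunistic trading via routing}\label{secOpp}

The second layer starts from a base schedule $b\in\Delta$ and from
\emph{reservation levels} $m_t\ge0$. The shares planned for bucket $t$ may be
bought in an earlier bucket $s$, provided that $z_s$ exceeds $m_t$ plus the
marginal cost of routing them through the network. Below, $v_s$ is the quantity
brought to bucket $s$, $\tilde v_t$ is the quantity taken from bucket $t$, and
$\varphi_e$ is the accumulated load of the edge $e$.

\begin{algo}[Routing with parameters $(b,m)$]\label{algoOpp}
Set $\varphi=0$ and $\tilde v=0$. For $s=1,\dots,n$:
\begin{enumerate}
\item Choose weights $x_\gamma\ge0$ on the paths going from a bucket
$t(\gamma)\ge s$ to $s$, the trivial path included, so as to maximize
\begin{equation}\label{eqRoute}
\sum_\gamma x_\gamma\big(z_s-m_{t(\gamma)}\big)
-\sum_e\frac{(\varphi_e+x(e))^2-\varphi_e^2}{2k_e}
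\end{equation}
under the constraints $\sum_{t(\gamma)=t}x_\gamma\le b_t-\tilde v_t$ for $t\ge s$.
\item Set $v_s=\sum_\gamma x_\gamma$. Add $x(e)$ to each $\varphi_e$, and add
$\sum_{t(\gamma)=t}x_\gamma$ to each $\tilde v_t$.
\item Trade $b_s+v_s-\tilde v_s$.
\end{enumerate}
\end{algo}

Problem (\ref{eqRoute}) is a flow problem with a single sink, so it can be
written with one variable per oriented edge and one per bucket. Ties are broken
by a fixed measurable rule.

At the end of a run, give each edge the length $\ell_e=\varphi_e/k_e$, and let
$\dist_\ell$ be the shortest path distance. We set
\begin{equation}\label{eqBid}
\cC=\sum_ek_e\ell_e^2,\qquad
B_t=\max_{s\le t}\big(z_s-\dist_\ell(s,t)\big),\qquad
\rho_t=m_t\mathbf 1_{\{B_t>m_t\}} .
\end{equation}
One can think of $B_t$ as the best bid made for the shares of bucket $t$. We say
that $t$ is \emph{hit} if $B_t>m_t$.

\section{Calibrating $b$ and $m$}\label{secCal}

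The levels $m$ should be high enough that hits are infrequent, but no higher. The
schedule $b$ should hold shares back for the buckets where hits pay the most. We
obtain both properties by simulation. Let
\[
K=\sqrt{2\log n},\qquad N=\lceil8nK^2\rceil,\qquad \delta=\frac1{64},\qquad
F(b)=\frac12\|b-c\|^2+\frac1{8\Vl}\sum_t\sigma_t^2b_t^2 .
\]

\begin{algo}[Calibration]\label{algoCal}
Set $X^0=0\in\R^n$ and $m^1=K\sigma$. For $i=1,\dots,N$:
\begin{enumerate}
\item Let $b^i$ maximize $\ip{X^{i-1}}b-F(b)$ over $b\in\Delta$.
\item Run Algorithm \ref{algoOpp} with $(b^i,m^i)$ on a fresh copy of $\xi$, and
let $\rho^i$ be given by (\ref{eqBid}). Set $X^i=X^{i-1}+\rho^i/N$.
\item Set $m^{i+1}_t=\min(2m^i_t,K\sigma_t)$ if $t$ was hit, and
$m^{i+1}_t=(1-\delta)m^i_t$ otherwise.
\end{enumerate}
Return $(b,m)=(b^I,m^I)$, where $I$ is independent and uniform on
$\{1,\dots,N\}$.
\end{algo}

The strategy $\uo$ is Algorithm \ref{algoOpp}, run on the actual prices with
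these parameters. The auxiliary variable $\omega$ consists of $I$ and the
simulated paths.

\begin{theorem}[Opportunistic layer]\label{thmOpp}
Let $P=\E[\frac12\cC+\ip\rho b]$, where $\cC$ and $\rho$ refer to the actual run.
Then $\uo$ is admissible,
\begin{equation}\label{eqOpp}
\E\ip\alpha\uo\ge\tfrac12P-3\Vl,\qquad \E\|\uo-c\|^2\le4P+2\Vl,
\end{equation}
and
\begin{equation}\label{eqUpper}
\overline V\le2\cdot10^{13}\,(P+\Vl).
\end{equation}
\end{theorem}

Inequality (\ref{eqUpper}) is the main step of the paper. The calibration only
ensures that each bid $B_t$ is moderate with probability $15/16$, which by itself
says nothing about rare and very favorable prices. Lemma \ref{lemUpgrade} in the
appendix uses the linearity of $z$ in $\xi$ to turn this weak information into a
bound valid on almost every path.

\section{Conclusion}\label{secConc}

We have shown that, for Gaussian signals and under (H1) and (H2), a fixed share
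of the value of the signal can be captured without round trips and by convex
programming alone. A linear rule exploits ordinary fluctuations, and a routing
rule with reservation levels exploits the large ones. The same analysis shows
that linear penalties determine the value of the signal up to an absolute
constant.

The best constant remains unknown, and we expect it to be far smaller than ours.
Participation caps, dark pools and multi-asset orders are not covered. Nor are
trends strong enough to violate (H2). By Proposition \ref{propLimits}, a
guarantee in that case would require a different upper bound.

\section{Appendix}

\subsection{Proofs of Lemma \ref{lemFlow} and Proposition \ref{propModels}}

By (\ref{eqL}), the forms $\cE$ and $\|\cdot\|^2$ are dual to each other. For
$w\in\cZ$ and $y\in\R^n$,
\begin{equation}\label{eqCS}
|\ip yw|\le\cE(y)^{1/2}\|w\|,\qquad
\|w\|=\max_{\cE(y')\le1}\ip{y'}w,\qquad \|Ly\|^2=\cE(y).
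\end{equation}

\begin{proof}[Proof of Lemma \ref{lemFlow}]
Telescoping along each path gives
\[
\ip yw\le\sum_{e=\{s,t\}}x(e)|y_s-y_t|
\le\cE(y)^{1/2}\Big(\sum_ex(e)^2/k_e\Big)^{1/2},
\]
and the first claim follows from (\ref{eqCS}). For the second, write $w=Ly$. On
each edge $e=\{s,t\}$, send the amount $k_e|y_s-y_t|$ toward the endpoint where
$y$ is larger. This flow is acyclic, its net inflow at $t$ is $w_t$, and its
energy is $\cE(y)=\|w\|^2$. The usual decomposition of an acyclic flow writes it
as a sum of at most $n^2$ paths going from $\{w<0\}$ to $\{w>0\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propModels}]
In this proof $|y|$ denotes the vector $(|y_t|)_t$. Assumption (H1) is equivalent
to $\cE(|y|)\le\cE(y)$ for all $y$. One direction follows from the expression of
$\cE$ as a sum over edges, and the other from taking $y=\mathbf 1_s-\mathbf 1_t$.
The assumption is stable under limits that are positive definite on $\cZ$. It is
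also stable under the addition of $\sum_t\eta_tu_t^2$ to the cost, because this
replaces $\cE(y)$ by
\[
\min_{y'}\Big\{\cE(y')+\sum_t\frac{(y_t-y'_t)^2}{2\eta_t}\Big\}.
\]
For the cost $\sum_t\beta_tq_t^2$ with $\beta_t>0$, summation by parts gives
$\cE(y)=\sum_{t\ge2}(y_t-y_{t-1})^2/(2\beta_t)$. This proves (H1) in case (a).

In case (b) we prove (H1) for any finite set of buckets $T\subset\mathbb Z$, the
urgency term being $\beta\sum_{t\in\mathbb Z}(\sum_{s\ge t}w_s)^2$ for $w\in\cZ$.
First take $\eta=0$, $\beta=0$, and $\nu\ne0$ with finite support in $[0,1)$. On
$\ell^2(\mathbb Z)$, convolution by $\Gamma(|\cdot|)$ has the Fourier symbol
\[
\psi(x)=\int\frac{1-r^2}{(1-r)^2+rx}\,\nu(dr),\qquad x=2-2\cos\vartheta .
\]
This is a non-zero Stieltjes function of $x$. Its reciprocal is therefore a
complete Bernstein function, that is,
\[
\frac1{\psi(x)}=a_0+a_1x+\int_{(0,\infty)}\frac x{x+\lambda}\,\pi(d\lambda)
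\]
with $a_0,a_1\ge0$ and $\pi$ a positive measure (\cite{SSV}, Theorems 6.2 and
7.3). Now $x$ is the symbol of minus the discrete Laplacian, and $x/(x+\lambda)$
is the symbol of the identity minus a symmetric Markov kernel. Hence the
quadratic form $\mathcal Q(Y)$ of the inverse operator is a non-negative
combination of terms $Y_s^2$ and $(Y_s-Y_t)^2$. By duality,
\[
\cE(y)=\min\big\{\mathcal Q(Y):\ Y\in\ell^2(\mathbb Z),\ h\in\R,\
Y+h=y\text{ on }T\big\}.
\]
Replacing $(Y,h)$ by $(|Y+h|-|h|,|h|)$ does not increase $\mathcal Q$, so
$\cE(|y|)\le\cE(y)$. The general case follows by adding $\eta$ and passing to the
limit in $\nu$. The urgency term is obtained in this way too, since for
$w\in\cZ$
\[
\lim_{r\uparrow1}\frac\beta{2(1-r)}\sum_{s,t}r^{|s-t|}w_sw_t
=-\frac\beta2\sum_{s,t}|s-t|w_sw_t=\beta\sum_t\Big(\sum_{s\ge t}w_s\Big)^2 .
\]

For (H2), add a bucket $o\le0$ with $\eta_o=1$. The minimizer of $\|w\|^2$ over
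zero-sum vectors with $w_o=-1$ is $-L\mathbf 1_o/L_{oo}$. By (H1) it is
non-negative on $\{1,\dots,n\}$. In case (a), with $o=0$, the quantity
$\frac12\|u-\mathbf 1_o\|^2$ equals $\frac12u^TAu$ plus a constant, so this
minimizer is $c-\mathbf 1_o$. In case (b) there is the extra term
$-\sum_t\Gamma(t-o)u_t$. It tends to a constant as $o\to-\infty$, so $c$ is a
limit of non-negative vectors.
\end{proof}

\subsection{Proofs of Theorem \ref{thmLin} and Proposition \ref{propDual}}

We first record some properties of $\Lambda$.

\begin{lemma}\label{lemLambda}
The function $\Lambda$ is convex, and
\begin{equation}\label{eqObstacle}
\Lambda(x)=\min_{x'\ge x}\Big\{\ip c{x'}+\tfrac12\cE(x')\Big\}.
\end{equation}
If $x\ge0$ and $\lambda\ge1$, then $\Lambda(\lambda x)\le\lambda^2\Lambda(x)$.
\end{lemma}

\begin{proof}
Convexity is clear. Formula (\ref{eqObstacle}) is Lagrange duality for the
constraint $b\ge0$, with multiplier $x'-x$. For the last claim, take $b\in\Delta$
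and $b'=c+(b-c)/\lambda$. By (H2), $b'\in\Delta$ and $b'\ge b/\lambda$. Hence
$\Lambda(x)\ge\lambda^{-2}(\ip{\lambda x}b-\frac12\|b-c\|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLin}]
Let $Q=\|b^0-c\|^2+\sum_j\|w^j\|^2$. For $\lambda\in[0,1]$ the point
$(c+\lambda(b^0-c),(\lambda w^j))$ is feasible in (\ref{eqSOCP}), with value
$\lambda S-\lambda^2Q/2$. The maximum is reached at $\lambda=1$, so $Q\le S$ and
$0\le\Vl\le S$.

Since the decompositions are canonical, $|D^j_t|\le|w^j_t|\le b^0_t$. In
particular $W^j_t$ is constant for $j\ge d_t$, so $\ul=b^0+W^d/3$. A bucket that
is not open is never modified again. Therefore $W^d\ge-3b^0$. As $W^d\in\cZ$, the
strategy is admissible.

The vector $D^j$ depends only on $\xi_1,\dots,\xi_{j-1}$, so $W$ is a martingale.
Lemma \ref{lemFlow} gives $\|D^j\|\le\|w^j\|$, whence $\E\|\ul-c\|^2\le Q\le S$.
Also $\E(W^d_t)^2\le(b^0_t)^2$. By Chebyshev's inequality, each bucket ceases to
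be open with probability at most $1/4$. The two endpoints of a given path are
thus open with probability at least $1/2$. Finally,
$\E[\xi_i\sgn(\xi_j)D^j]=0$ for $i\ne j$, so that
\[
\E\ip\alpha\ul=\frac13\sqrt{\frac2\pi}\sum_j\E\ip{a^j}{D^j}
\ge\frac16\sqrt{\frac2\pi}\sum_{j,\gamma}x^j_\gamma\ip{a^j}{\partial\gamma}^+
\ge\frac S8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{propDual}]
The cone constraints in (\ref{eqSOCP}) hold strictly when $b$ is uniform and all
$w^j$ vanish. By conic duality there are multipliers $\sigma^0_t$ and
$(z^j_t)_{j\le d_t}$, with $(\sum_j(z^j_t)^2)^{1/2}\le\sigma^0_t$, such that
\[
\Vl=\Lambda(\sigma^0)+\sum_j\max_{w\in\cZ_j}
\Big\{\ip{a^j-z^j}w-\tfrac12\|w\|^2\Big\},
\]
where $z^j_t=0$ for $j>d_t$. Dualize the constraints $w_t=0$ that define $\cZ_j$.
The $j$-th maximum becomes $\frac12\cE(y^j)$, for a vector $y^j$ with
$y^j_t=a^j_t-z^j_t$ whenever $j\le d_t$. Take $y=\sum_jy^j\xi_j$ and
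$z=\sum_jz^j\xi_j$, and let $\sigma$ be a minimizer in (\ref{eqObstacle}) for
$x=\sigma^0$.
\end{proof}

\subsection{Proof of Theorem \ref{thmOpp}}

We need three lemmas. The first one holds for every price path.

\begin{lemma}\label{lemRoute}
The output $b+v-\tilde v$ of Algorithm \ref{algoOpp} is admissible, and
\[
0\le\tilde v\le b,\qquad\|v-\tilde v\|^2\le\cC,\qquad
\ip zv\ge\tfrac12\cC+\ip\rho b .
\]
\end{lemma}

\begin{proof}
By construction $0\le\tilde v\le b$, $v\ge0$ and $v-\tilde v\in\cZ$. Neither $v_t$
nor $\tilde v_t$ changes after step $t$. This gives admissibility. The vector
$v-\tilde v$ is a sum of paths with loads $\varphi$, so Lemma \ref{lemFlow} gives
$\|v-\tilde v\|^2\le\cC$.

The maximum in (\ref{eqRoute}) is non-negative, since $x=0$ is feasible. Summing
over $s$ yields $\ip zv\ge\frac12\cC+\ip m{\tilde v}$. It remains to show that
$\tilde v_t=b_t$ when $t$ is hit. Suppose that $\tilde v_t<b_t$ at the end. Then
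the constraint for $t$ was slack at each step $s\le t$. By optimality, $z_s-m_t$
is at most the sum of $\varphi_e/k_e$ along any path from $t$ to $s$, where the
loads are taken just after step $s$. Loads only increase, so
$z_s-m_t\le\dist_\ell(s,t)$. Hence $B_t\le m_t$.
\end{proof}

In the next lemma, expectations are over $\omega$ and the actual run. We write
\[
R=\E\ip\rho b,\qquad\bar\rho=\E\rho,\qquad
\theta^0=\delta^{-2}(2\bar\rho+\sigma).
\]

\begin{lemma}\label{lemCal}
\begin{itemize}
\item[(i)] $\E\|b-c\|^2\le2R+\Vl$.
\item[(ii)] $\Lambda(\theta^0)\le2^{28}(R+\Vl)$.
\item[(iii)] If $\theta^0_t<K\sigma_t$, then $\Pp(B_t>\theta^0_t)\le1/16$.
\end{itemize}
\end{lemma}

\begin{proof}
The pair $(b^i,m^i)$ is independent of the $i$-th simulated path. Hence the actual
run, together with its parameters, has the same law as the $I$-th simulated run.
In particular $\bar\rho=\E X^N$ and $R=\frac1N\sum_i\E\ip{\rho^i}{b^i}$.

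For $b'\in\Delta$, (\ref{eqDual}) and (\ref{eqCS}) give
$\ip\sigma{b'}\le\Vl+\sqrt{2\Vl}\,\|b'-c\|$. Since
$\sum_t(\sigma_tb'_t)^2\le\ip\sigma{b'}^2$, we obtain
\begin{equation}\label{eqF}
0\le F(b')\le\|b'-c\|^2+\tfrac14\Vl .
\end{equation}
Let $\Phi(x)=\max_{b'\in\Delta}\{\ip x{b'}-F(b')\}$. This function is
non-decreasing and $\Phi(0)\le0$. As $F$ is quadratic, the optimality of $b^i$
implies that for all $b'\in\Delta$
\begin{equation}\label{eqStrong}
\ip{X^{i-1}}{b'}-F(b')\le\Phi(X^{i-1})-\frac12\|b'-b^i\|^2
-\frac1{8\Vl}\sum_t\sigma_t^2(b'_t-b^i_t)^2 .
\end{equation}
Add $\ip{\rho^i}{b'}/N$ to both sides and maximize over $b'$. Using
$0\le\rho^i\le K\sigma$, we get
\[
\Phi(X^i)\le\Phi(X^{i-1})+\frac{\ip{\rho^i}{b^i}}N+\frac{2nK^2\Vl}{N^2}.
\]
Summing over $i$ gives $\E\Phi(X^N)\le R+\frac14\Vl$. Taking $b'=c$ in
(\ref{eqStrong}) gives $\frac12\|b^i-c\|^2\le\Phi(X^N)+\frac14\Vl$. This proves
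(i).

For $x\ge0$, evaluate the objective of $\Phi(x)$ at the midpoint of $c$ and the
maximizer defining $\Lambda(x)$. By (\ref{eqF}),
$\Phi(x)\ge\frac12\Lambda(x)-\frac14\Vl$. Jensen's inequality then gives
$\Lambda(\bar\rho)\le\E\Lambda(X^N)\le2R+\Vl$. Moreover $\Lambda(\sigma)\le\Vl$ by
(\ref{eqDual}) and (\ref{eqObstacle}). By Lemma \ref{lemLambda},
\[
\Lambda(\theta^0)\le\delta^{-4}\Big(\tfrac12\Lambda(4\bar\rho)
+\tfrac12\Lambda(2\sigma)\Big)\le2^{24}(16R+10\Vl),
\]
which proves (ii).

Now fix $t$ with $\theta^0_t<K\sigma_t$, so that $\sigma_t>0$. The update rule
gives $m^{i+1}_t-m^i_t\le2\rho^i_t-\delta m^i_t$. Summing over $i$,
\[
\delta\,\E m_t\le2\bar\rho_t+K\sigma_t/N\le\delta^2\theta^0_t,
\]
so $\Pp(m_t>\theta^0_t)\le\delta$ by Markov's inequality. Let $N_1$ be the number
of rounds in which $t$ is hit while $m^i_t\le K\sigma_t/2$. Each of them doubles
the level, and no round multiplies it by less than $1-\delta$. As
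$m^{N+1}_t\le m^1_t$, we have $2^{N_1}(1-\delta)^N\le1$, hence $N_1\le2\delta N$.
Any other hit has $\rho_t>K\sigma_t/2$, an event of probability at most
$2\bar\rho_t/(K\sigma_t)\le\delta^2$. Altogether
\[
\Pp(B_t>\theta^0_t)\le\Pp(B_t>m_t)+\Pp(m_t>\theta^0_t)
\le2\delta+\delta^2+\delta\le\tfrac1{16}.\qedhere
\]
\end{proof}

The third lemma is the key one. It holds for arbitrary random lengths.

\begin{lemma}\label{lemUpgrade}
Let $z$ be linear in $\xi$, let $\ell_e(\xi,\omega)\ge0$ be square integrable, and
define $\cC$ and $B_t$ by (\ref{eqBid}). Let $\theta\ge0$ be deterministic. There
is a random vector $Y\ge\theta$ such that
\[
\E Y\le14\,\theta,\qquad\E\,\cE(Y)\le2\cdot10^4\big(\E\,\cC+\cE(\theta)\big),
\]
and such that $Y_t\ge z_t$ almost surely for every $t$ with
$\Pp(B_t>\theta_t)\le1/16$.
\end{lemma}

\begin{proof}
\emph{Step 1: a regular function that detects large values of $z$.} The bid $B_t$
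need not vary slowly along the edges, because the range $s\le t$ of the maximum
depends on $t$. We therefore separate the node from the horizon. For
$1\le\tau\le n$ let
\[
B^\tau_t=\max_{s\le\tau}\big(z_s-\dist_\ell(s,t)\big),\qquad
g^\tau_t=\min\big((B^\tau_t-\theta_t)^+,\theta_t\big),
\]
and define
\[
f_t(\xi)=\E\Big[\max_\tau\big(g^\tau_t-4\E g^\tau_t\big)^+\ \Big|\ \xi\Big].
\]
We claim that:
\begin{itemize}
\item[(A)] $0\le f_t\le\theta_t$ and $\E f_t\le\theta_t/4$;
\item[(B)] $\|f_s-f_t\|_2\le5(\|\ell_e\|_2+|\theta_s-\theta_t|)$ for each edge
$e=\{s,t\}$;
\item[(C)] if $\Pp(B_t>\theta_t)\le1/16$, then $f_t\ge3\theta_t/4$ on
$\{z_t\ge2\theta_t\}$.
\end{itemize}
Since $g^\tau_t\le\theta_t$, only the horizons with $\E g^\tau_t<\theta_t/4$
contribute to the maximum. If there is none, $f_t=0$. Otherwise let $\tau^*$ be
the largest one. As $g^\tau_t$ is non-decreasing in $\tau$, the maximum is at most
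$g^{\tau^*}_t$. This proves (A).

For (B), we have $|B^\tau_s-B^\tau_t|\le\ell_e$. Hence
$|g^\tau_s-g^\tau_t|\le U:=\ell_e+|\theta_s-\theta_t|$ for every $\tau$. The two
maxima therefore differ by at most $U+4\E U$, and conditioning on $\xi$ contracts
the $L^2$ norm.

For (C), take $\tau=t$. Then $\E g^t_t\le\theta_t/16$. On $\{z_t\ge2\theta_t\}$ we
have $g^t_t=\theta_t$, because $B^t_t\ge z_t$.

\emph{Step 2: Gaussian smoothing.} For a square integrable function $f$ of $\xi$,
let $J_kf$ be its projection on the Hermite polynomials of degree $k$, and set
\[
\cH f=\sum_{k\ge1}2^{1-k}|J_kf| .
\]
By the triangle and Cauchy--Schwarz inequalities, and since $\sqrt{4/3}<6/5$,
\begin{equation}\label{eqH}
\|\cH f-\cH f'\|_2\le\tfrac65\|f-f'\|_2 .
\end{equation}
Let $T_\lambda f(x)=\E f(\lambda x+\sqrt{1-\lambda^2}\,\xi')$, where $\xi'$ is a
standard Gaussian vector. Mehler's formula states that
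$T_\lambda f=\sum_{k\ge0}\lambda^kJ_kf$. Thus, almost surely and for all rational
$\lambda\in(0,\frac12]$,
\begin{equation}\label{eqMehler}
T_\lambda f(\xi)-\E f\le\lambda\,\cH f(\xi).
\end{equation}
We set
\[
Y_t=4\theta_t+16\,\cH f_t .
\]
By (A), $\|f_t\|_2\le\theta_t/2$, so (\ref{eqH}) gives $\E Y_t\le14\theta_t$. By (B)
and (\ref{eqH}),
\[
\|Y_s-Y_t\|_2\le100\big(\|\ell_e\|_2+|\theta_s-\theta_t|\big)
\]
on each edge. Squaring and summing with the weights $k_e$ gives the bound on
$\E\,\cE(Y)$.

Finally, let $\Pp(B_t>\theta_t)\le1/16$. If $\theta_t=0$, then
$\Pp(z_t>0)\le1/16$, so the centered Gaussian variable $z_t$ vanishes and
$Y_t\ge z_t$. Suppose that $\theta_t>0$. It is enough to consider a point where
$z_t(\xi)>4\theta_t$. Take a rational $\lambda\in[2\theta_t/z_t(\xi),\frac12]$. By
linearity,
\[
z_t\big(\lambda\xi+\sqrt{1-\lambda^2}\,\xi'\big)
\ge2\theta_t+\sqrt{1-\lambda^2}\,z_t(\xi'),
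\]
which is at least $2\theta_t$ with probability at least $1/2$ over $\xi'$. By (C)
and (A),
\[
T_\lambda f_t(\xi)-\E f_t\ge\tfrac38\theta_t-\tfrac14\theta_t=\tfrac18\theta_t .
\]
So $\cH f_t(\xi)\ge\theta_t/(8\lambda)$ by (\ref{eqMehler}). Letting $\lambda$
decrease to $2\theta_t/z_t(\xi)$ gives $16\,\cH f_t(\xi)\ge z_t(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmOpp}]
Admissibility follows from Lemma \ref{lemRoute}. Recall that $P=\frac12\E\cC+R$.
By Lemmas \ref{lemRoute} and \ref{lemCal}(i),
\[
\E\|\uo-c\|^2\le2(2R+\Vl)+2\E\cC=4P+2\Vl .
\]
The schedule $b$ is independent of $\xi$, and $\alpha-y-z$ is a linear penalty.
Hence
\[
\E\ip\alpha\uo=\E\ip\alpha{v-\tilde v}
=\E\ip zv-\E\ip z{\tilde v}+\E\ip y{v-\tilde v}.
\]
The first term is at least $P$ by Lemma \ref{lemRoute}. For the second,
$\E z_t^+\le\sigma_t/2$ gives
\[
\E\ip z{\tilde v}\le\E\ip{z^+}b\le\tfrac12\E\ip\sigma b
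\le\tfrac12\Lambda(\sigma)+\tfrac14\E\|b-c\|^2\le\tfrac12R+\tfrac34\Vl .
\]
By (\ref{eqCS}) and (\ref{eqDual}), the third term is at least
$-\E\cE(y)-\frac14\E\cC\ge-2\Vl-\frac14\E\cC$. This proves (\ref{eqOpp}).

We turn to (\ref{eqUpper}). Let $\theta\ge\theta^0$ be a minimizer in
(\ref{eqObstacle}) for $x=\theta^0$, so that
$\ip c\theta+\frac12\cE(\theta)=\Lambda(\theta^0)$. Let $Y$ be given by Lemma
\ref{lemUpgrade} for $\theta$ and the lengths of the actual run. Put
\[
\zeta=\max_{t:\,\sigma_t>0}(z_t/\sigma_t-K)^+ .
\]
For a standard normal variable $Z$ we have
$\E[((Z-K)^+)^2]\le e^{-K^2/2}=1/n$, so $\E\zeta^2\le1$.

We claim that $z\le Y+\zeta\sigma$ almost surely. If $\theta^0_t<K\sigma_t$, then
$z_t\le Y_t$ by Lemmas \ref{lemCal}(iii) and \ref{lemUpgrade}. Otherwise
$z_t\le(K+\zeta)\sigma_t\le\theta_t+\zeta\sigma_t\le Y_t+\zeta\sigma_t$.

Now use the penalty $M=\alpha-y-z$, and apply (\ref{eqObstacle}) on each path with
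$x'=y+Y+\zeta\sigma$:
\begin{align*}
\overline V\le\E\Lambda(y+z)
&\le14\ip c\theta+\ip c\sigma+\tfrac32\big(\E\cE(y)+\E\cE(Y)+\cE(\sigma)\big)\\
&\le3\Vl+3\cdot10^4\,\E\cC+6\cdot10^4\,\Lambda(\theta^0).
\end{align*}
We conclude with Lemma \ref{lemCal}(ii).
\end{proof}

\subsection{Proofs of Theorem \ref{thmMain} and Proposition \ref{propLimits}}

\begin{proof}[Proof of Theorem \ref{thmMain}]
The strategy $\hat u$ is a convex combination of admissible strategies, so it is
admissible and $G(\hat u)\le V$. If $u$ is admissible and $M$ is a linear penalty,
then $\E\ip Mu=0$, so $G(u)\le\E\Lambda(\alpha-M)$. Thus $V\le\overline V$.

Suppose that $\Vl>0$. By Theorems \ref{thmLin} and \ref{thmOpp}, and since
$\frac12\|w+w'\|^2\le\|w\|^2+\|w'\|^2$,
\[
G(\hat u)\ge\frac S{128}-\frac S{256}+\frac{P/2-3\Vl}{1024}
-\frac{4P+2\Vl}{1024^2}\ge\frac{P+\Vl}{2100},
\]
where we used $S\ge\Vl$. With (\ref{eqUpper}), this gives
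$\overline V\le10^{17}G(\hat u)$.

If $\Vl=0$, then (\ref{eqDual}) shows that $\sigma$ is constant and
$\ip c\sigma=0$. Hence $z=0$ and $\overline V\le\E\Lambda(y)\le\frac12\E\cE(y)=0$.
On the other hand $G(\hat u)\ge S/256\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propLimits}]
In (i) and (ii) the cost is $\eta\sum_tu_t^2$, with $\bar p=0$ and $d_t=t$. Note
that $\frac12\|u-c\|^2\le\eta$ on $\Delta$.

(i) Let $\alpha_t=\varepsilon\xi_t$ for $t\le n-2$, $\alpha_{n-1}=\xi_{n-1}$ and
$\alpha_n=0$. Buying everything in bucket $n-1$ if $\xi_{n-1}>0$, and in bucket $n$
otherwise, shows that $V\ge(2\pi)^{-1/2}-\eta$. In a bucket $t<n$, MPC forecasts a
zero signal for the future. It therefore maximizes
$\alpha_tu-\eta u^2-\eta(q_t-u)^2/(n-t)$ over $u\in[0,q_t]$. In the limit
$\eta\to0$, it buys everything at the first positive signal. By dominated
convergence, its saving tends to a limit that is at most
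$(2\varepsilon+2^{2-n})(2\pi)^{-1/2}$. It suffices to take $\varepsilon$, and then
$\eta$, small enough.

(ii) Let $\alpha_t=\xi_t$ and $\eta=1$. The objective of (\ref{eqSOCP}) is at most
$\sum_tw^t_t\le\sum_tb_t=1$. Let $h_n\sim\sqrt{2\log n}$ satisfy
$\Pp(\xi_1>h_n)=1/n$. Buy everything in the first bucket $t<n$ with $\xi_t>h_n$,
and in bucket $n$ if there is none. This saves at least $h_n/2-1$.

(iii) Let $n=3k$. In the first $k$ buckets, labeled $i=1,\dots,k$, nothing is
observed and the signal is zero. Then $\xi_1,\dots,\xi_k$ are revealed, and the
remaining buckets $i^+$ and $i^-$ carry the signals $\xi_i$ and $-\xi_i$. Put
$r_i=u_{i^+}+u_{i^-}-u_i$ and
\[
\tfrac12u^TAu=k\sum_ir_i^2+|u|^2/k .
\]
Take $\bar p=-Ac$ with $c_i=1/(2k)$ and $c_{i^\pm}=1/(4k)$, so that (H2) holds. For
an admissible $u$, the early trades $u_i$ are independent of $\xi$, and
\[
G(u)\le\sum_i\E\big[|\xi_i|(u_i+r_i)-kr_i^2\big]\le\tfrac54 .
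\]
Now let $i$ maximize $|\xi_i|$. Put one half of the order in bucket $i$, and the
other half in the better of $i^+$ and $i^-$. The early trades of this anticipating
schedule are even functions of $\xi$, so $\E\ip Mu=0$ for every linear penalty.
Hence $\overline V\ge\frac12\E\max_i|\xi_i|-2/k$, which tends to infinity.

(iv) Let $n=3$, let $A$ be the identity, and take $\bar p=(0,2,2)$,
$\alpha=(0,\xi_1,-\xi_1)$, $d_1=0$ and $d_2=1$. An admissible strategy with
$u_1=1-x$ has expected cost at least
$2x-x\E|\xi_1|+\frac12(1-x)^2\ge\frac12$. This is the cost of buying everything at
once, so $V=0$. Consider the anticipating schedule that buys everything in the
better of buckets $2$ and $3$ if $|\xi_1|>2$, and in bucket $1$ otherwise. Its first
trade is even in $\xi_1$, so $\overline V\ge\E(|\xi_1|-2)^+>0$.
\end{proof}

\end{document}
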